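# Learning Balls and Halfspaces on Manifolds

Claude

*Autonomous unpublished manuscript*

> We study how many examples are needed to learn a Euclidean ball or a halfspace of $\mathbb R^D$ when the data lie on a $d$-dimensional manifold with bounded volume and reach bounded below. We first settle an open question about the VC dimension of balls centered on the manifold. For small balls, its worst-case value is exactly $d+1$ when $d\le 2$ and exactly $D+1$ when $d\ge 3$. If the radius is fixed, the jump occurs at $d=4$. We then show that a bounded sampling density removes the dependence on $D$, and we find the minimax rates up to constants. For small balls with arbitrary centers, and for halfspaces satisfying a margin condition, the rate for $d\ge2$ is $\min\{D/n,\ n^{-(d+3)/(3d+1)}\}$. It is attained without knowledge of the manifold.

## 1 Introduction

This paper is about learning balls and halfspaces from data on a manifold. Let $X_1,\dots,X_n$ be independent draws from a distribution $P$ on a $d$-dimensional submanifold $M$ of $\mathbb R^D$. Each point is labeled according to whether it belongs to an unknown set $H$. A learner returns a set $\hat H$, and its *error* is $P(\hat H\triangle H)$.

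Balls and halfspaces are among the simplest classifiers, and many others are built from them. Both classes have VC dimension $D+1$, so the classical error bound is $D/n$. This says nothing when there are more features than examples. If the data lie in a $d$-dimensional affine subspace, the bound improves to $d/n$. It is natural to hope for the same improvement on a manifold, at least for balls so small that the manifold looks flat inside them.

Recent work [10] shows that no such VC bound exists when the centers of the balls may leave the manifold. It leaves open the case in which both the data and the centers lie exactly on the manifold. That class has only $d+1$ real parameters.

We answer this question, and the answer depends on $d$. We then determine how much the manifold assumption is worth once $P$ has a bounded density.

### 1.1 Contributions

1. We compute the worst-case VC dimension of small balls centered on $M$. It equals $d+1$ on curves and surfaces, and $D+1$ in every higher dimension. For balls of one fixed small radius it equals $d+1$ up to $d=3$, and $D+1$ from $d=4$ on. For large balls it is $D+1$ in every dimension.
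2. Under a bounded density, we show that the minimax error for small centered balls is of order $\min\{D,\log n\}/n$ when $d\ge3$.
3. For small balls with arbitrary centers, and for halfspaces with a margin condition, we show that the minimax error is of order $\min\{D/n,\ n^{-(d+3)/(3d+1)}\}$ when $d\ge2$. There are no logarithmic gaps, and the learners do not need to know $M$.
4. With arbitrary label noise, we show that the dimension-free rate for these two classes is $n^{-1/2}$ for $d\le4$ and $n^{-(d+3)/(3d+1)}$ for $d\ge6$. At $d=5$ our bounds differ by a factor of $\log n$.

### 1.2 Related Work

Dudley [6] computed the VC dimension of Euclidean balls. Bhusal et al. [2] study metric balls in spherical, hyperbolic and normed spaces. We work with ambient balls restricted to a submanifold, which is the setting of the question in [10].

Several results already avoid the ambient dimension. Narayanan and Niyogi [16] bound the sample complexity of learning smooth cuts on a manifold. Balakrishnan et al. [1] control empirical ball masses by restricting the centers to the sample and to a net of $M$. We use their net of centers in Theorem 12(a), and their volume estimate throughout. Gottlieb, Kontorovich and Krauthgamer [9] treat linear classifiers on data close to a single subspace.

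Two standard approaches give dimension-free rates for our problem. Margin bounds [15] ignore the manifold and give $n^{-1/3}$ up to logarithms. Bounds for convex or twice differentiable boundaries [7, 14] ignore the linear structure and give $n^{-2/(d+1)}$. Our exponent is strictly larger than both for every $d\ge2$.

Our proofs draw on several classical ideas. The fixed-radius example perturbs Lenz's configuration of two orthogonal circles [5]. The cell count in Lemma 9 follows Warren [19]. Lemma 5 is a relative of the geodesic convexity of small balls [3]. The entropy estimate uses the link between entropy and Gaussian small ball probabilities due to Kuelbs and Li [12], with a second-order version of a chaining argument of Talagrand (see [13]). A similar gain in entropy is known for operators with Hölder continuous kernels [4].

## 2 Background and Assumptions

Throughout, $M\subset\mathbb R^D$ is a smooth, compact, connected $d$-dimensional submanifold without boundary. Its *reach* is the largest $\tau$ such that every point at distance less than $\tau$ from $M$ has a unique nearest point on $M$. We choose units so that the reach is at least $1$.

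We write $B(c,s)$ for the closed Euclidean ball and $\operatorname{vol}$ for $d$-dimensional volume. The orthogonal projection onto the tangent space $T_x$ is $\Pi_x$, and $\Pi_x^\perp=I-\Pi_x$. We use three known facts.

- **(G1)** [8, Theorem 4.18]. The reach is at least $\tau$ if and only if $|\Pi_x^\perp(y-x)|\le|y-x|^2/(2\tau)$ for all $x,y\in M$.
- **(G2)** [3]. The largest angle $\theta$ between $T_x$ and $T_y$ satisfies $\sin(\theta/2)\le|x-y|/2$. In particular, $\|\Pi_x-\Pi_y\|\le|x-y|$.
- **(G3)** [1, 17]. For $x\in M$ and $s\le1/4$, we have $c_ds^d\le\operatorname{vol}(M\cap B(x,s))\le C_ds^d$, where $c_d,C_d>0$ depend only on $d$.

**Definition 1.** A function $g$ is *$K$-regular* if $\operatorname{vol}\{x\in M:|g(x)|\le t\}\le Kt$ for all $t>0$.

For an affine function this is a soft margin condition. It holds for some $K$ whenever the hyperplane $\{g=0\}$ meets $M$ transversally.

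**Definition 2.** We consider four classes of subsets of $M$:

$$
\begin{aligned}
\mathcal C_r&=\{M\cap B(c,s):c\in M,\ s\le r\},\\
\mathcal C_r^{=}&=\{M\cap B(c,r):c\in M\},\\
\mathcal B_r&=\{M\cap B(c,s):c\in\mathbb R^D,\ s\le r\},\\
\mathcal H_K&=\{M\cap\{g\ge0\}:g(x)=\langle w,x\rangle+b,\ |w|=1,\ g\text{ is }K\text{-regular}\}.
\end{aligned}
$$

A class *shatters* a finite set if it cuts out every subset of it. The *VC dimension* is the largest size of a shattered set. Its role in learning is given by the following theorem.

**Theorem 3** ([6, 11]). *A class of VC dimension $v$ has a learner whose expected error is at most $v/(n+1)$ for every distribution and every target in the class. For $v\ge2$, the minimax expected error over all distributions is of order $\min\{1,v/n\}$. Balls in $\mathbb R^D$, like halfspaces, have VC dimension $D+1$.*

From Section 5 on, we also assume that $\operatorname{vol}(M)\le V$ and that $P$ has density at most $F$ with respect to $\operatorname{vol}$. The constants $c,C$, and those implicit in $\asymp$, may depend on $d,r,V,F,K$. They never depend on $D$, $n$ or the particular manifold.

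## 3 Balls Centered on the Manifold

Let $v(d,D,r)$ and $v^=(d,D,r)$ be the largest VC dimensions of $\mathcal C_r$ and $\mathcal C_r^=$ over all manifolds as above.

**Theorem 4.** *Let $D\ge\max\{d+1,4\}$ and $0<r\le1/100$. Then*

$$
v(d,D,r)=\begin{cases}d+1,&d\le2,\\ D+1,&d\ge3,\end{cases}
\qquad
v^=(d,D,r)=\begin{cases}d+1,&d\le3,\\ D+1,&d\ge4.\end{cases}
$$

*If instead $r$ exceeds a universal constant, both quantities equal $D+1$ for every $d\ge1$. In all cases the value is attained by a manifold whose volume is bounded in terms of $d$ and $r$.*

We note three consequences.

1. For $d\ge3$, placing both the data and the centers on a manifold gives no improvement in the worst-case VC dimension. Bounds on the reach, the volume and the radius do not change this.
2. By Theorem 3, the distribution-free minimax error for small centered balls is of order $1/n$ when $d\le2$, and of order $\min\{1,D/n\}$ when $d\ge3$.
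3. The examples are perturbations, as small as we like, of one manifold that does not depend on $D$.

We prove the bounds $d+1$ in this section and construct the examples in Section 4. The upper bounds rest on two observations. A small ball looks convex in every nearly tangent linear chart. We can also choose the chart so that a given bisector is exactly flat.

### 3.1 Technical results

Fix $o\in M$ and let $U=\{x\in M:|x-o|<1/10\}$. A *chart* is a linear map $L:\mathbb R^D\to T_o$ with $\|L-\Pi_o\|\le1/4$. The charts form a convex set. The next lemma is proved in Section 8.1.

**Lemma 5 (Convexity).** *Let $L$ be a chart.*

1. *$L$ maps $U$ diffeomorphically onto an open subset of $T_o$, with a $2$-Lipschitz inverse.*
2. *Suppose that $x,x_1,\dots,x_m\in U$ and that $Lx=\sum_i\lambda_iLx_i$ is a convex combination. Put $\bar x=\sum_i\lambda_ix_i$. For every $c\in B(o,1/10)$,*
$$|x-c|^2\le\sum_i\lambda_i|x_i-c|^2-\frac12\sum_i\lambda_i|x_i-\bar x|^2.\tag{1}$$
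3. *If a closed ball $B$ lies in the interior of $B(o,1/10)$, then $L(M\cap B)$ is strictly convex, with boundary $L(M\cap\partial B)$.*

**Lemma 6 (Straightening).** *Let $W$ be a subspace such that $|\Pi_o^\perp u|\le|u|/5$ for all $u\in W$. There is a chart $L$ with $\langle u,x\rangle=\langle\Pi_ou,Lx\rangle$ for all $u\in W$ and $x\in\mathbb R^D$.*

*Proof.* The subspace $W$ is the graph of a linear map $\Lambda:\Pi_oW\to T_o^\perp$ of norm at most $1/\sqrt{24}$. Extend $\Lambda$ by zero on the orthogonal complement of $\Pi_oW$ in $T_o$, and set $L=\Pi_o+\Lambda^*\Pi_o^\perp$. Then $\langle\Pi_ou,Lx\rangle=\langle\Pi_ou+\Lambda\Pi_ou,x\rangle=\langle u,x\rangle$. ∎

### 3.2 Low dimensions

Let $r\le1/100$, let $x_1,x_2,\dots$ be shattered by $\mathcal C_r$, and take $o=x_1$. All the points lie in one ball, so their diameter is at most $2r$. Any ball of radius at most $r$ that contains one of them has its center in $B(o,3r)$ and lies in $B(o,4r)$. Lemma 5 therefore applies to it.

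**Lemma 7.** *If $d\le2$, the VC dimension of $\mathcal C_r$ is at most $d+1$.*

*Proof.* In any chart $L$, no $Lx_i$ lies in the convex hull of the others. Otherwise, by (1), every ball containing the other points would contain $x_i$. For $d=1$ this rules out three points.

Suppose that $d=2$ and four points are shattered. In every chart they are the vertices of a strictly convex quadrilateral. The orientation determinants of the four triples are nonzero and continuous in $L$, and the set of charts is connected. Hence the same two pairs form the diagonals in every chart. Say these are $\{x_1,x_3\}$ and $\{x_2,x_4\}$.

Let $B(c,s)$ cut out the first pair and $B(c',s')$ the second. These balls are not nested, so $c\ne c'$. The affine function

$$\ell(x)=(s^2-|x-c|^2)-(s'^2-|x-c'|^2)$$

is positive at $x_1,x_3$ and negative at $x_2,x_4$. Its gradient is parallel to $u=(c-c')/|c-c'|$. Both centers lie on $M$, so (G1) and (G2) give

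$$|\Pi_o^\perp u|\le|c-c'|/2+|c'-o|\le6r.$$

By Lemma 6, $\ell(x)$ is an affine function of $Lx$ for some chart $L$. That function is positive on one diagonal and negative on the other. This is impossible, since the diagonals meet. ∎

For $d=3$ we need to straighten two bisectors at once. The next lemma allows this.

**Lemma 8.** *Any three points of the shattered set are affinely independent. Every unit vector $u$ parallel to their plane satisfies $|\Pi_o^\perp u|\le6r$.*

*Proof.* Call the points $x,y,z$, with the largest angle $\alpha$ at $y$, and let $l=|x-z|\le2r$. We first show that $l/\sin\alpha\le4r$. This is immediate if $\pi/3\le\alpha\le\pi/2$.

Suppose that $\alpha>\pi/2$. Let $\bar y$ be the foot of the perpendicular from $y$ to $[x,z]$. Put $p=|x-\bar y|$, $q=|z-\bar y|$ and $\eta=|y-\bar y|$. Some ball $B(c,s)$ with $s\le r$ contains $x$ and $z$ but not $y$. Since $|\bar y-c|^2\le s^2-pq$,

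$$s^2<|y-c|^2\le s^2-pq+2r\eta+\eta^2.$$

Thus $\eta>0$ and $|\cot\alpha|=(pq-\eta^2)/(\eta l)<2r/l$. It follows that $l/\sin\alpha\le l+2r\le4r$.

By (G1), the unit vectors from $y$ towards $x$ and $z$ have normal components at most $l/2$ at $y$. The vector $u$ is a combination of them, with coefficients at most $1/\sin\alpha$ in absolute value. Hence $|\Pi_y^\perp u|\le4r$, and (G2) completes the proof. ∎

**Lemma 9.** *If $d=3$, the VC dimension of $\mathcal C_r^=$ is at most $4$.*

*Proof.* Suppose that $x_1,\dots,x_5$ are shattered, and fix a center for each of the 32 subsets. Take radii $r_i$ slightly larger than $r$ and put

$$Z_i=\{c\in M:|c-x_i|=r_i\},\qquad Z_I=\bigcap_{i\in I}Z_i.$$

The 32 centers lie in distinct components of $M\setminus\bigcup_iZ_i$. By Sard's theorem we can choose the radii so that every $Z_I$ is empty or a submanifold of dimension $3-|I|$.

Let $|I|\le3$ and $i\in I$. The set $Z_I$ is cut out of $Z_i$ by the affine equations

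$$|c-x_j|^2-r_j^2=|c-x_i|^2-r_i^2,\qquad j\in I\setminus\{i\}.$$

By Lemmas 6 and 8, these are $|I|-1$ independent affine equations in $Lc$, for a suitable chart $L$. By Lemma 5, $L(Z_i)$ is the boundary of a strictly convex body in $T_o$. Consequently each $Z_i$ is a topological sphere, any two are disjoint or meet in one closed curve, and any three share at most two points.

We now count components. Removing a connected, relatively closed hypersurface from a manifold adds at most one component. On a sphere $Z_i$, insert the intersection curves one at a time. The $j$th curve is split by its predecessors into at most $\max\{1,2(j-1)\}$ pieces. So $0,1,2,3,4$ curves leave at most $1,2,4,8,14$ regions, respectively.

Next insert $Z_1,\dots,Z_5$ into $M$ in order. Each region into which the earlier spheres divide $Z_i$ adds at most one component. The total is at most $1+1+2+4+8+14=30$, which is less than 32. ∎

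## 4 A lower bound instance for centered balls

Let $M_0\subset\mathbb R^{d+1}\subset\mathbb R^D$ be the boundary of a smooth convex body with a flat face. After a dilation and a rigid motion, it has reach at least $2$, and $M_0\cap B(0,1)$ is the unit disc of $\mathbb R^d$. The vertices of a sufficiently small simplex at the origin are shattered by balls of radius $r\le1/100$ centered on this disc. Hence the bounds in Lemmas 7 and 9 are attained.

To obtain $D+1$ we add bumps. Let $\varphi:\mathbb R^D\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ on $B(0,1/2)$ and to $0$ outside $B(0,1)$. The following lemma is proved in Section 8.2.

**Lemma 10 (Bumps).** *There is a universal $c_0>0$ with the following property. Let $h\le1$, let $z_1,\dots,z_m$ be $2h$-separated, and let $|u_j|\le c_0h^2$. Then*

$$\Psi(x)=x+\sum_j\varphi\Big(\frac{x-z_j}{h}\Big)u_j$$

*multiplies distances by factors in $[0.9,1.1]$. It maps every manifold of reach at least $2$ to a manifold of reach at least $1$.*

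The construction starts from a circle and a continuum of spheres that contain it. Tiny displacements then decide which points of the circle fall inside which balls.

**Lemma 11 (Shattering).** *Fix $r>0$ and $k\in\{1,2\}$. There are a constant $C_0$ and a set $\Gamma\subset\mathbb R^{2+k}\cap B(0,r)$, consisting of finitely many disjoint smooth arcs and points, for which the following holds.*

*Let $M'\subset\mathbb R^D$ have reach at least $2$ and contain $\Gamma$, and let $2+k\le m\le D$. There are a map $\Psi$ as in Lemma 10, points $x_0,\dots,x_m$ of $M=\Psi(M')$, and balls $B_\sigma$ centered on $M$, indexed by $\sigma\in\{\pm1\}^{m+1}$, such that:*

1. *Each $B_\sigma$ has radius at most $r$, and exactly $r$ if $k=2$.*
2. *The ball $B(x_j,C_0^{-m})$ lies inside $B_\sigma$ if $\sigma_j=1$, and outside it if $\sigma_j=-1$.*

*Proof.* Put $\rho=r/\sqrt2$. Let $S$ be a semicircle of radius $\rho$ about the origin in the plane spanned by $e_1,e_2$. Define

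$$
S'=\begin{cases}\{te_3:\rho/4\le|t|\le\rho/2\},&k=1,\\ \{te_3+t'e_4:t^2+t'^2=\rho^2,\ |t|,|t'|\ge\rho/4\},&k=2.\end{cases}
$$

Let $\Gamma=S\cup S'\cup\{\rho e_3,\dots,\rho e_{2+k}\}$.

Take $p_0,p_1,p_2$ to be the endpoints and the midpoint of $S$. Put $p_j=\rho e_j$ for $3\le j\le2+k$, and choose $p_j\in S$ for $2+k<j\le m$. For each $\sigma$, choose $c_\sigma\in S'$ whose $j$th coordinate has sign $\sigma_j$ for $3\le j\le2+k$. All these points can be chosen $c2^{-m}$-separated. Set $s_\sigma^2=\rho^2+|c_\sigma|^2$. Then

$$
s_\sigma^2-|p_j-c_\sigma|^2=\begin{cases}2\rho\langle c_\sigma,e_j\rangle,&3\le j\le2+k,\\0,&p_j\in S.\end{cases}
$$

The values in the first case already have sign $\sigma_j$ and are bounded away from zero. It remains to break the ties on $S$.

Let $x_j=p_j+\varepsilon e_j$ for $j>2+k$, and $x_j=p_j$ otherwise. Move $c_\sigma$ to $c'_\sigma=c_\sigma+\varepsilon a+\varepsilon^2\xi$, where $a=\sum_{j>2+k}a_je_j$ and $\xi\in\mathbb R^{2+k}$ depend on $\sigma$. For $p_j\in S$,

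$$
s_\sigma^2-|x_j-c'_\sigma|^2=\varepsilon^2\Big(2\langle p_j-c_\sigma,\xi\rangle-|a|^2+\mathbf 1_{\{j>2+k\}}(2a_j-1)\Big)-\varepsilon^4|\xi|^2.\tag{2}
$$

Let $\ell$ be the affine function on the plane of $S$ with $\ell(p_j)=\sigma_j$ for $j=0,1,2$. Set $a_j=(1+\sigma_j-\ell(p_j))/2$. Choose $\xi$ so that

$$2\langle p-c_\sigma,\xi\rangle=\ell(p)+|a|^2\quad\text{for all }p\text{ in that plane}.$$

This is possible because $c_\sigma$ is orthogonal to the plane and has norm at least $\rho/4$. We can also ensure that $|a|^2+|\xi|\le Cm$. With these choices, (2) equals $\varepsilon^2\sigma_j-\varepsilon^4|\xi|^2$.

Take $\varepsilon=C_1^{-m}$ with $C_1$ large. Every displacement is at most $Cm\varepsilon$, so Lemma 10 with $h\asymp2^{-m}$ realizes all of them at once. For all $j$ and $\sigma$, the quantity $s_\sigma^2-|x_j-c'_\sigma|^2$ has sign $\sigma_j$ and absolute value at least $\varepsilon^2/2$. The balls $B_\sigma=B(c'_\sigma,s_\sigma)$ therefore have both properties. ∎

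*Proof of Theorem 4.* The upper bounds are Theorem 3 and Lemmas 7 and 9. If $d\ge2+k$ and $r\le1/100$, then $\Gamma\subset M_0$, and Lemma 11 with $m=D$ gives $D+1$ shattered points. Taking $k=1$ handles $\mathcal C_r$ for $d\ge3$, and taking $k=2$ handles $\mathcal C^=_r$ for $d\ge4$. Dilation extends these examples to every larger radius.

It remains to treat large radii for $d\le3$. Take $k=2$ and $r=1$, and join the pieces of $\Gamma$ into a smooth simple closed curve in $\mathbb R^4$. For $d=1$, let $M'$ be this curve. For $d=2,3$, let $M'$ be a thin tube $S^1\times S^{d-1}$ on which the curve lies. A dilation by a large enough universal factor makes the reach at least $2$. Lemma 11 then applies, with $r$ equal to that factor. ∎

## 5 Learning under a bounded density

The shattered points in Lemma 11 are exponentially close to the boundaries of the balls. A distribution with bounded density cannot put much mass there. We now ask what rates are possible for such distributions.

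For a class $\mathcal A$ from Definition 2, let

$$R_n(\mathcal A)=\sup_M\ \inf_{\hat H}\ \sup_{P,\ H\in\mathcal A}\ \mathbb E\,P(\hat H\triangle H).$$

Here $M\subset\mathbb R^D$ has reach at least $1$ and volume at most $V$, and $P$ has density at most $F$.

**Theorem 12.** *Let $d\ge2$, $D\ge d+2$, $0<r\le1/100$ and $n\ge2$. Let $V,F,K$ exceed suitable constants depending only on $d$.*

*(a) For balls centered on the manifold,*

$$R_n(\mathcal C_r)\asymp\frac1n\quad\text{if }d=2,\qquad R_n(\mathcal C_r)\asymp\frac{\min\{D,\log n\}}n\quad\text{if }d\ge3.$$

*(b) For balls with arbitrary centers and for halfspaces,*

$$R_n(\mathcal B_r)\asymp R_n(\mathcal H_K)\asymp\min\Big\{\frac Dn,\ n^{-\frac{d+3}{3d+1}}\Big\}.$$

We comment on the statement before turning to the proof.

1. In part (b), order $\epsilon^{-(3d+1)/(d+3)}$ examples give error $\epsilon$ in every ambient dimension. This exponent is less than $3$ for all $d$.
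2. The lower bounds hold even if the learner knows $M$ and $P$. In part (b) they hold for the uniform distribution on $M$. Only the lower bounds need $V,F,K$ to be large.
3. For $\mathcal B_r$, any ball of radius at most $r$ that fits the sample attains the dimension-free rate. This learner uses neither $M$ nor $d$. Section 6 gives a learner for halfspaces that does not use $M$.

The exponent comes from the following balance. About $h^{1-d}$ patches of diameter $h$ cover the decision boundary, and each is within $h^2$ of a $d$-plane. At resolution $\gamma$, the planes account for about $h^{1-d}$ parameters. The deviations from the planes account for only $h^4/\gamma^2$ more, because all patches share one weight vector of bounded norm. Setting both quantities equal to $n\gamma$ gives the rate.

### 5.1 Entropy estimates

By (G3), for $s\le1$ an $s$-separated subset of $M$ has at most $Cs^{-d}$ points. At most $C(t/s)^d$ of them lie in a ball of radius $t\ge s$. Since $M$ is connected, its diameter is at most $C$. We translate so that $0\in M$.

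Suppose that $g$ is $C$-regular and $C$-Lipschitz on $M$. For $s\le1$,

$$\text{an }s\text{-separated subset of }\{x\in M:|g(x)|\le t\}\text{ has at most }C(t+s)s^{-d}\text{ points}.\tag{3}$$

Indeed, the balls of radius $s/4$ around these points are disjoint, and their intersections with $M$ lie in $\{|g|\le t+Cs\}$.

The next two lemmas are proved in Sections 8.3 and 8.4.

**Lemma 13 (Small balls are regular).** *Let $d\ge2$ and $s\le1/100$. If $B(c,s)$ meets $M$, then $g(x)=s^2-|x-c|^2$ is $C$-regular.*

**Lemma 14 (Entropy of affine functions).** *Let $q\ge1$, $0<h\le1$ and $A\subset M$. Suppose that every $s$-separated subset of $A$ has at most $C's^{-q}$ points, for all $s\in[h,1]$. For $0<\gamma\le1$, the functions $\langle w,x\rangle+b$ with $|w|,|b|\le C'$ can be divided into at most*

$$\exp\Big(C\big(h^{-q}+h^4/\gamma^2+\log(1/\gamma)\big)\Big)$$

*groups, such that two functions in the same group differ by at most $\gamma$ on $A$. Here $C$ may also depend on $q$ and $C'$.*

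An *$\epsilon$-bracket* is a pair of sets $H^-\subset H^+$ with $P(H^+\setminus H^-)\le\epsilon$. It *covers* $H$ if $H^-\subset H\subset H^+$. Put

$$\beta=\frac{2(d-1)}{d+3},\qquad\text{so that}\qquad\frac1{1+\beta}=\frac{d+3}{3d+1}.$$

**Lemma 15 (Brackets).** *Let $d\ge2$, $r\le1/100$ and $0<\epsilon\le1$. The class $\mathcal C_r$ is covered by at most $C\epsilon^{-(d+1)}$ $\epsilon$-brackets. Each of $\mathcal B_r$ and $\mathcal H_K$ is covered by at most $\exp(C\epsilon^{-\beta})$ $\epsilon$-brackets.*

*Proof.* We give $\emptyset$ and $M$ their own brackets. Every other set has the form $\{g\ge0\}$, where $g$ is $C$-regular by Lemma 13 or by definition. For halfspaces $g=\langle w,x\rangle+b$, and for balls $g=-|x|^2+\langle w,x\rangle+b$. In both cases $|w|,|b|\le C$.

It suffices to divide these functions into groups whose members agree in sign with one member $g_1$ outside $\{|g_1|\le\epsilon\}$. Such a group is covered by the $C\epsilon$-bracket $\{g_1>\epsilon\}\subset\{g_1\ge-\epsilon\}$, and rescaling $\epsilon$ gives the result.

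For $\mathcal C_r$, round the center to a $c\epsilon$-net of $M$ and the squared radius to a $c\epsilon$-grid. This produces $C\epsilon^{-(d+1)}$ groups, within which the functions differ by at most $\epsilon$ on $M$.

For the other two classes we group in two stages. Put $h=\epsilon^{2/(d+3)}$, so that $h^{1-d}=h^4/\epsilon^2=\epsilon^{-\beta}$.

First apply Lemma 14 to $A=M$, with $q=d$, scale $\sqrt h$ and accuracy $h$. Since $d/2\le d-1$, there are at most $\exp(Ch^{1-d})$ groups. Fix a group and a member $g_0$. All its members agree in sign outside $A_0=\{|g_0|\le h\}$.

By (3), Lemma 14 applies to $A_0$ with $q=d-1$, scale $h$ and accuracy $\epsilon$. It divides the group into at most $\exp(Ch^{1-d})$ subgroups. Let $g_1$ be any member of a subgroup. The other members agree with it in sign outside $A_0$, and differ from it by at most $\epsilon$ on $A_0$. This is the required property. ∎

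### 5.2 Upper bounds

Theorem 3 gives the bound $CD/n$ for all the classes. Together with Lemma 7, it gives $C/n$ for $\mathcal C_r$ when $d=2$.

Suppose that a class is covered by $N$ $\epsilon$-brackets, and let $\hat H$ be any member that fits the sample. If $H^-\subset\hat H\subset H^+$, then

$$E=(H^-\setminus H)\cup(H\setminus H^+)$$

contains no sample point, and $P(\hat H\triangle H)\le P(E)+\epsilon$. There are at most $N$ such sets $E$. A union bound shows that, with probability at least $1-\delta$,

$$P(\hat H\triangle H)\le\epsilon+\frac{\log N+\log(1/\delta)}n.$$

Apply Lemma 15 with $\epsilon=1/n$ for $\mathcal C_r$, and with $\epsilon=n^{-1/(1+\beta)}$ for $\mathcal B_r$ and $\mathcal H_K$. Integrating the tail gives the remaining upper bounds of Theorem 12.

### 5.3 Lower bounds

We use the standard argument based on unseen regions. Let the targets be indexed by sign vectors $\sigma$, and let $\Delta_j$ be disjoint sets with masses $p_j$. Suppose that the label on $\Delta_j$ is $\sigma_j$, and that elsewhere it almost surely does not depend on $\sigma$. If $\sigma$ is uniformly random and the sample misses $\Delta_j$, then $\sigma_j$ is independent of the data. Every learner therefore has worst-case expected error at least

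$$\frac12\sum_jp_j(1-p_j)^n.\tag{4}$$

The risk $R_n$ is nonincreasing in $n$, so it is enough to consider large $n$.

**Part (a).** For $d=2$, use the uniform distribution on $M_0$ and two concentric balls whose difference has mass $1/n$.

For $d\ge3$, apply Lemma 11 to $M_0$, with $k=1$ and $m=\min\{D,\lfloor c\log n\rfloor\}$. For small $c$, (G3) shows that each $\Delta_j=M\cap B(x_j,C_0^{-m})$ has volume at least $1/n$. Spread mass $1/n$ uniformly on each $\Delta_j$. Spread the remaining mass uniformly on $M\setminus B(0,1/10)$, which misses all the target balls. The density is bounded in terms of $d$, and (4) is at least $cm/n$.

**Part (b).** Let $g_0(x)=r^2/4-|x|^2$ for balls. For halfspaces, let $g_0(x)=\langle e_1,x\rangle$ and set $r=1/100$. Put

$$m=\min\{D-d-1,\ \lfloor n^{2(d-1)/(3d+1)}\rfloor\},\qquad h=c_1m^{-1/(d-1)},\qquad a=c_2m^{3/2}/n.$$

For small $c_1$, there are $2h$-separated points $z_1,\dots,z_m$ on $\{g_0=0\}\cap M_0\cap B(0,1/2)$. The choice of $m$ gives $m^{3/2}/n\le m^{-2/(d-1)}$, so $a\le c_0h^2$ for small $c_2$. Apply Lemma 10 with $u_j=ae_{d+1+j}$, and let $P$ be uniform on $M=\Psi(M_0)$. The targets are the sets $\{g_\sigma\ge0\}$, where

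$$g_\sigma(x)=g_0(x)+\langle w_\sigma,x\rangle,\qquad w_\sigma=\frac r{\sqrt m}\sum_{j=1}^m\sigma_je_{d+1+j}.$$

Away from the bumps, $g_\sigma=g_0$ on $M$. Write $\varphi_j(u)=\varphi((u-z_j)/h)$ and $G=g_0\circ\Psi$. For $u$ in the flat disc $M_0\cap B(z_j,h)$,

$$g_\sigma(\Psi(u))=G(u)+\sigma_j\gamma\varphi_j(u),\qquad\gamma=\frac{ra}{\sqrt m}=\frac{rc_2m}n.$$

These targets belong to the required classes. In the first case, $g_\sigma(x)=r^2/2-|x-w_\sigma/2|^2$ defines a ball of radius less than $r$. In the second case, $g_\sigma\circ\Psi$ has derivative at least $1/2$ along $e_1$ on the flat unit disc. Elsewhere it equals $\langle e_1,x\rangle$, whose zero set passes through the interior of the convex body and so meets $M_0$ transversally. Thus $g_\sigma/\sqrt{1+r^2}$ is regular, with a constant depending only on $d$.

The label depends on $\sigma_j$ exactly on the set

$$\Delta_j=\Psi\{u\in M_0\cap B(z_j,h):-\gamma\varphi_j(u)\le G(u)<\gamma\varphi_j(u)\},$$

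and there it equals $\sigma_j$. We estimate the volume of $\Delta_j$ by integrating along lines parallel to $\nabla g_0(z_j)$.

On $M_0\cap B(z_j,h)$, the function $G$ is either $g_0$ or $g_0-a^2\varphi_j^2$. For small $c_1$, its derivative along these lines lies between two positive constants. This gives $\operatorname{vol}(\Delta_j)\le C\gamma h^{d-1}$.

Conversely, consider a line that passes within $h/8$ of $z_j$. At its point nearest to $z_j$ we have $|G|\le Ch^2$. Since also $\gamma\le h^2$, the function $G$ crosses all of $[-\gamma,\gamma]$ on the part of the line where $\varphi_j=1$. This gives $\operatorname{vol}(\Delta_j)\ge c\gamma h^{d-1}$.

Hence $p_j\asymp\gamma/m\asymp1/n$, and (4) is at least $cm/n$. As $D-d-1\ge D/(d+2)$, the proof of Theorem 12 is complete. ∎

The regularity condition for halfspaces cannot be dropped. Let $n$ bumps cover a constant fraction of the flat disc, and take $g_0=0$. Then (4) is bounded below by a constant whenever $D>n+d$.

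## 6 An algorithm for halfspaces on an unknown manifold

The definition of $\mathcal H_K$ refers to $M$, so the halfspace learner in Section 5.2 needs to know the manifold. The algorithm in Figure 1 needs only its dimension. It uses a soft margin support vector machine where the two labels meet, and the nearest neighbor rule elsewhere. We write the labels as $Y_i\in\{\pm1\}$.

> 1. Set $h=n^{-2/(3d+1)}$ and $\gamma=n^{-(d+3)/(3d+1)}$.
> 2. Let $\hat g$ minimize $\sum_i(1-Y_ig(X_i)/\gamma)_+$ over $g(x)=\langle w,x\rangle+b$ with $|w|\le1$.
> 3. If $B(x,h)$ contains sample points of both labels, predict the sign of $\hat g(x)$. Otherwise, predict the label of the sample point nearest to $x$.
>
> **Figure 1.** Learning a halfspace on an unknown manifold.

**Theorem 16.** *Let $d\ge2$. For every $D$ and every target in $\mathcal H_K$, the algorithm in Figure 1 has expected error at most $Cn^{-(d+3)/(3d+1)}$.*

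*Proof.* Let the target be $\{g\ge0\}$, write $y(x)$ for the true label, and put $A=\{x\in M:|g(x)|\le h\}$. The parameters satisfy $h^{1-d}=h^4/\gamma^2=n\gamma$. Since $g$ is $1$-Lipschitz, $\hat g$ is used only on $A$.

*Errors of $\hat g$ on $A$.* We may assume that the intercept of $\hat g$ is at most $\operatorname{diam}(M)+1$ in absolute value. Truncating it to this range changes no sign on $M$ and does not increase the loss.

By (3) and Lemma 14, there is a fixed family of $\exp(Cn\gamma)$ functions, one of which, $g'$, is within $\gamma/4$ of $\hat g$ on $A$. The set

$$E(g')=\{x\in A:y(x)g'(x)\le\gamma/4\}$$

contains every error of $\hat g$ on $A$. At each of its points, $\hat g$ has hinge loss at least $1/2$. Comparing the loss of $\hat g$ with that of $g$ gives $P_n(E(g'))\le2P_n(|g|\le\gamma)$, where $P_n$ is the empirical measure.

By the Chernoff bound and a union bound over the family, with probability at least $1-\delta$,

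$$P(E(g'))\le2P_n(E(g'))+C\gamma+\frac{8\log(1/\delta)}n.$$

Since $\mathbb EP_n(|g|\le\gamma)\le FK\gamma$, these errors have expected mass at most $C\gamma$.

*Errors of the nearest neighbor rule.* Partition $M$ as follows.

- Divide $A$ into pieces of diameter at most $h$ on which the label is constant.
- For $t=h,2h,4h,\dots$ with $t\le1$, divide $\{t<|g|\le2t\}$ into pieces of diameter at most $t$.
- Divide the remainder, on which $|g|>1$, into pieces of diameter at most $1$.

By (3), this takes at most $C+C\sum_tt^{1-d}\le Ch^{1-d}$ pieces. Since $p(1-p)^n\le1/n$, the pieces without a sample point have expected total mass at most $Ch^{1-d}/n=C\gamma$.

Suppose that the piece containing $x$ has a sample point. If $x\notin A$, its nearest neighbor is at distance less than $|g(x)|$ and so has the correct label. If $x\in A$, then $B(x,h)$ contains a sample point with the correct label. When the nearest neighbor rule is used at $x$, every sample point in that ball has this label, and the prediction is again correct. ∎

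## 7 Learning in the presence of label noise

We now allow any joint distribution of $(X,Y)$ whose $X$-marginal has density at most $F$. The *excess risk* of a classifier is its probability of error minus the infimum of that probability over the class. Let $R_n^{\mathrm{ag}}$ be the minimax expected excess risk, defined as in Section 5 but with a supremum over $D$ as well.

**Theorem 17.** *Under the assumptions of Theorem 12, both $\mathcal B_r$ and $\mathcal H_K$ satisfy*

$$R_n^{\mathrm{ag}}\asymp n^{-1/2}\quad\text{for }2\le d\le4,\qquad R_n^{\mathrm{ag}}\asymp n^{-\frac{d+3}{3d+1}}\quad\text{for }d\ge6.$$

*For $d=5$, we have $cn^{-1/2}\le R_n^{\mathrm{ag}}\le Cn^{-1/2}\log n$. Empirical risk minimization over the class attains the upper bounds.*

*Proof.* In this proof $P$ and $P_n$ refer to the pairs $(X,Y)$. Let $E_H$ be the set of pairs that $H$ misclassifies. A bracket for $H$ gives a bracket of the same mass for $E_H$.

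Put $\epsilon_j=2^{-j}$, and choose $J$ with $\epsilon_J\asymp n^{-1/(1+\beta)}$. Let $U_j$ be the upper set of an $\epsilon_j$-bracket for $E_H$ from Lemma 15, with $U_0$ the whole space. Then

$$(P_n-P)(E_H)\le\epsilon_J+\sum_{j=1}^J(P_n-P)(\mathbf 1_{U_j}-\mathbf 1_{U_{j-1}}).$$

The $j$th increment is bounded by $1$ and has variance at most $3\epsilon_j$. As $H$ varies, it ranges over at most $\exp(C\epsilon_j^{-\beta})$ functions. Bernstein's inequality, and the same argument for the lower sets, give

$$\mathbb E\sup_H|(P_n-P)(E_H)|\le C\epsilon_J+C\sum_{j=1}^J\Big(\sqrt{\epsilon_j^{1-\beta}/n}+\epsilon_j^{-\beta}/n\Big).$$

The expected excess risk of an empirical minimizer is at most twice the left side. The cases $\beta<1$, $\beta=1$ and $\beta>1$ correspond to $d\le4$, $d=5$ and $d\ge6$, and give the three upper bounds.

The lower bound of Theorem 12(b) still applies. For the lower bound $cn^{-1/2}$, let $X$ be uniform on $M_0$ and fix a member $H$ of the class with mass at least $c$. Let $Y=-1$ off $H$, and let $Y$ have conditional mean either $n^{-1/2}/2$ or $-n^{-1/2}/2$ on $H$. The Bayes classifiers are $H$ and $\emptyset$, both in the class. For any classifier, the two excess risks sum to at least $cn^{-1/2}$. The two sample distributions have bounded Kullback–Leibler divergence, so Le Cam's two-point inequality gives the claim. ∎

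## 8 Additional proofs

### 8.1 Proof of Lemma 5

By (G2), $\|L-\Pi_x\|\le0.35$ for $x\in U$. For $x,y\in U$, (G1) gives $|\Pi_x^\perp(y-x)|\le|y-x|/10$. Hence $|L(y-x)|\ge|y-x|/2$. The map $L$ is also injective on each $T_x$, so part 1 follows from the inverse function theorem.

For part 2, put $z=\bar x-x$ and $v=\sum_i\lambda_i|x_i-\bar x|^2$. Since $Lz=0$, we have $|\Pi_xz|\le0.35|z|$. By (G1) and $|z|\le1/5$,

$$0.9|z|\le|\Pi_x^\perp z|\le\frac12\sum_i\lambda_i|x_i-x|^2=\frac{v+|z|^2}2\le\frac v2+\frac{|z|}{10}.$$

Thus $|z|\le v$. Both $|x-c|$ and $|\bar x-c|$ are at most $1/5$, so

$$|x-c|^2\le|\bar x-c|^2+\tfrac25|z|\le\sum_i\lambda_i|x_i-c|^2-v+\tfrac25v.$$

This implies (1).

For part 3, let $Q=L(M\cap B)$, and consider a segment with distinct endpoints in $Q$. By (1), its intersection with the compact set $Q$ equals its intersection with the open set $L(U)$. The segment is connected, so it lies in $Q$.

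Again by (1), its interior points are images of points of $M$ in the interior of $B$. Such images are interior to $Q$, so $Q$ is strictly convex. For the same reason, the image of a point of $M\cap\partial B$ is not interior to any segment in $Q$, and therefore lies on $\partial Q$. ∎

### 8.2 Proof of Lemma 10

The gradient and Hessian of $\varphi$ have operator norms bounded independently of $D$, and the bumps do not overlap. For small $c_0$, we therefore have $\|D\Psi-I\|\le0.1$, and $D\Psi$ is $0.1$-Lipschitz. This gives the claim about distances.

Let $x,y$ lie on a manifold of reach at least $2$. The vector $D\Psi(x)\Pi_x(y-x)$ is tangent to the image manifold at $\Psi(x)$. By (G1) and Taylor's formula, its distance from $\Psi(y)-\Psi(x)$ is at most

$$\Big(\frac{1.1}4+\frac{0.1}2\Big)|y-x|^2\le\frac12|\Psi(y)-\Psi(x)|^2.$$

By (G1), the image has reach at least $1$. ∎

### 8.3 Proof of Lemma 13

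For $t>10^{-4}$, the claim follows from $\operatorname{vol}(M)\le V$. Let $t\le10^{-4}$. Take $o$ to be a point of $M$ nearest to $c$, and let $L=\Pi_o$.

The ball $\{g\ge-t\}$ lies in the interior of $B(o,1/10)$. By Lemma 5, the set $Q=L(M\cap\{g\ge-t\})$ is convex, and $g\circ L^{-1}$ is concave on it.

Put $\lambda=g(o)+t\in[t,1]$. For $x,y\in M\cap\{g\ge-t\}$, apply (1) at the midpoint of $Lx$ and $Ly$. Since $g$ is maximal at $o$, we obtain $|x-y|^2\le8\lambda$. Hence $\operatorname{vol}(Q)\le C\lambda^{d/2}\le C\lambda$, because $d\ge2$. If $\lambda\le3t$, this is at most $Ct$.

Otherwise, shrink $Q$ towards $Lo$ by the factor $1-3t/\lambda$. By concavity, $g\circ L^{-1}\ge2t$ on the shrunken set. So the image of $M\cap\{|g|\le t\}$ has volume at most $(3dt/\lambda)\operatorname{vol}(Q)\le Ct$.

In both cases, the $2$-Lipschitz map $L^{-1}$ transfers the bound to $M$. ∎

### 8.4 Proof of Lemma 14

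Write $\|w\|_A=\sup_{x\in A}|\langle w,x\rangle|$, and let $Z$ be a standard Gaussian vector in $\mathbb R^D$. We first prove that

$$\mathbb P(\|Z\|_A\le C_1h^2)\ge\exp(-Ch^{-q}).\tag{5}$$

We use Šidák's inequality [18]: centered jointly Gaussian variables $\xi_i$ satisfy $\mathbb P(|\xi_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|\xi_i|\le t_i)$. It extends to countable families by taking limits.

Put $h_j=2^{-j}h$ for $j\ge-J$, where $h_{-J}\in(1/2,1]$. Let $\mathcal N_j$ be a maximal $h_j$-separated subset of $A$. The hypothesis and (G3) give

$$|\mathcal N_j|\le Ch^{-q}2^{jq}\quad(j\le0),\qquad|\mathcal N_j|\le Ch^{-q}2^{jd}\quad(j>0).$$

For $j>-J$, assign to each $z\in\mathcal N_j$ a parent $z'\in\mathcal N_{j-1}$ with $|z-z'|\le2h_j$. Let $\omega_j=2^{-|j|}h^2$. Consider the event that, for every $j$ and every $z\in\mathcal N_j$,

$$|\langle Z,\Pi_{z'}^\perp(z-z')\rangle|\le\omega_j,\qquad|\langle Z,\Pi_{z'}^\perp e\rangle|\le\omega_j/h_j,\tag{6}$$

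where $e$ runs through an orthonormal basis of $T_z$. At the top level $j=-J$, we replace the two projected vectors by $z$ and $e$.

By (G1), (G2) and the diameter bound, the variables in (6) have standard deviations at most $Ch_j^2$ and $Ch_j$, respectively. Each threshold is therefore at least $c2^{2j-|j|}$ standard deviations. By Šidák's inequality, the negative logarithm of the probability of the event is at most

$$Ch^{-q}\Big(\sum_{j\le0}2^{jq}(1+|j|)+\sum_{j>0}2^{jd}e^{-c4^j}\Big)\le Ch^{-q}.$$

On this event,

$$|\Pi_zZ|\le|\Pi_{z'}Z|+|\Pi_z\Pi_{z'}^\perp Z|\le|\Pi_{z'}Z|+\sqrt d\,\omega_j/h_j.$$

By induction, $|\Pi_zZ|\le\sqrt d\sum_{i\le j}\omega_i/h_i$ for all $z\in\mathcal N_j$. Splitting $z-z'$ into its tangent and normal parts at $z'$ gives

$$|\langle Z,z\rangle|\le|\langle Z,z'\rangle|+2h_j|\Pi_{z'}Z|+\omega_j.$$

Sum these inequalities along the ancestors of a net point, and use $\sum_{j>i}h_j=h_i$. The result is

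$$|\langle Z,z\rangle|\le(1+2\sqrt d)\sum_j\omega_j\le C_1h^2.$$

The net points are dense in $A$, so (5) follows.

We pass from (5) to entropy as in [12]. The set $Q=\{w:\|w\|_A\le C_1h^2\}$ is symmetric, so for every vector $u$,

$$\mathbb P(Z\in u+Q)=e^{-|u|^2/2}\,\mathbb E[\cosh\langle u,Z\rangle\,\mathbf 1_Q(Z)]\ge e^{-|u|^2/2}\,\mathbb P(Z\in Q).$$

Suppose that $w_1,\dots,w_N$ have norm at most $C'$ and are more than $\gamma/4$ apart in $\|\cdot\|_A$. With $\lambda=8C_1h^2/\gamma$, the sets $\lambda w_i+Q$ are disjoint. Their Gaussian measures sum to at most $1$, so

$$\log N\le C(h^{-q}+h^4/\gamma^2).$$

A maximal such family is a $\gamma/4$-net of the weight vectors. Group the affine functions by their nearest net point, and by an interval of length $\gamma/2$ containing their intercept. Functions in one group differ by at most $\gamma$ on $A$, and there are at most $CN/\gamma$ groups. ∎

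## 9 Discussion

Small balls centered on a manifold have a VC dimension governed by the intrinsic dimension only up to $d=2$, or up to $d=3$ when the radius is fixed. Beyond these thresholds, guarantees free of the ambient dimension need a further assumption. A bounded density suffices, and for that model we have found the noiseless minimax rates for small balls and regular halfspaces.

Several questions remain. We have not optimized the radius bound $1/100$ or tracked how the constants depend on $d$. The noisy problem has a logarithmic gap at $d=5$. We also do not know whether a support vector machine alone, without the nearest neighbor step in Figure 1, attains the optimal rate.
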